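# Oriented multiple-try MCMC methods: irreversible scaling limits and acceleration on thin ridges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measured by its spectral gap, a reversible multiple-try algorithm never improves on a Metropolis algorithm per evaluation of the target. We show that this changes when the dependence among the tries gives the pool an orientation. We construct oriented algorithms which use only density ratios and preserve every target exactly.

With one try, exactness for all truncations of the target forces detailed balance. With two tries, every non-explosive diffusion on $\mathbb R^d$, $d\ge2$, with smooth coefficients and a smooth positive invariant density is a small-step limit. For smooth product targets in stationarity, the high-dimensional limit is an irreversible Langevin diffusion with explicit coefficients.

We then consider, in fixed dimension, targets comparable to the uniform law on a tube of width $\delta$ around a compact connected regular level set of codimension $k\ge2$. A suitably scaled oriented algorithm relaxes in $O(\delta^{-1})$ evaluations. Every reversible multiple-try algorithm with isotropic Gaussian random walk proposals needs at least order $\delta^{-2}$, whatever the number, scales and dependence of the tries. Around $SO(n)$, $n\ge4$, this lower bound holds for arbitrary increment distributions.

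*MSC:* 60F05; 60J22; 65C40

*Keywords:* Multiple-try Metropolis; Non-reversible Markov chain; Diffusion; Common random numbers; Spectral gap

---

The multiple-try Metropolis algorithm [15] evaluates the target $\pi$ at $K$ proposals and moves to at most one of them. The proposals may be dependent [7]. Bédard, Douc and Moulines [3] extended the scaling theory of [21] to these methods. In their results, the dependence in the pool affects a single number, the speed of a reversible Langevin diffusion. They asked in which situations multiple tries should be preferred to plain Metropolis once cost is counted.

The best general answer so far is negative. Pozza and Zanella [19] proved that the spectral gap of a reversible $K$-try kernel is at most $K$ times that of the Metropolis–Hastings kernel which proposes one try at random. This includes the locally balanced weights of [10]. The polynomial parallel speed-ups of [12,20] are obtained by giving up selection from a single pool.

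Detailed balance is not required of a sampler, however, and irreversible drifts are known to accelerate diffusions [13]. The difficulty is to keep the target exact. A Metropolis correction makes the chain reversible again [18]. The non-reversible Metropolis–Hastings algorithm of [5] needs a vorticity compatible with $\pi$, which on continuous spaces is constructed there for Gaussian targets. The usual alternative is lifting, in which a direction variable is added to the state and reversed upon rejection [8,17].

In this paper, irreversibility comes from the dependence among the tries. In the simplest version, the current state and two tries form an oriented equilateral triangle. Both tries take the Metropolis test with the same uniform variable. *The chain moves to the first try if that try passes and the second one fails.* This rule and a higher-dimensional version preserve every target (Theorem 2). They have three consequences.

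- Two tries produce all smooth non-explosive diffusions preserving a smooth positive $\pi$ as limits of exact, unlifted chains (Theorem 3 and Corollary 4). One try, with a local rule valid for all truncations of $\pi$, produces only reversible chains (Proposition 1).
- On the product targets of scaling theory, the limit has a rotation coefficient as well as a speed, and their ratio can be arbitrarily large (Theorem 5).
- On thin tubes of codimension at least two, a fixed number of oriented tries beats every tuning of reversible isotropic Gaussian tries by an unbounded factor *per evaluation* (Theorem 6). Around $SO(n)$, $n\ge4$, it beats every reversible random walk multiple-try algorithm.

To our knowledge, the last result is the first positive answer of this kind to the question of [3].

Several ingredients have precedents. Circulations around cycles appear in [24,25], and acceptance by the minimum of the density over an orbit appears in [27]. The difference here is that the circulation is *subtracted* from the Metropolis flow. This cancels the diffusion and leaves the rotation. Grid schemes preserving a given invariant measure are studied in [11], and the parametrization of invariant diffusions is that of [16]. We use the slice variable of [26]. Algorithm 2 is inspired by simplicial continuation [1] and by the edge currents of [22]. The test function in the proof of Theorem 6 is in the spirit of hypocoercivity [9].

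Section 1 introduces the algorithms. Sections 2, 3 and 4 treat small steps, high dimension and thin ridges. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 1. Oriented multiple-try algorithms

Targets are probability densities on $\mathbb R^d$. A kernel is *exact* if it leaves the target invariant.

### 1.1. A single try

Consider a class of targets that is closed under conditioning on open sets of positive probability, and a kernel $P_\pi$ for each $\pi$ in the class. We call this family *two-point* if, for all disjoint open sets $B,C$,

$$P_\pi(x,C)=P_{\pi(\cdot\mid B\cup C)}(x,C)\quad\text{for $\pi$-almost every }x\in B.$$

This holds for any accept–reject algorithm in which the proposal $y$ uses only derivatives of $\ln\pi$ at $x$, and the decision uses only $\pi(y)/\pi(x)$ and derivatives of $\ln \pi$ at $x$ and $y$. The following observation is elementary and may be folklore.

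**Proposition 1.** *If all kernels of a two-point family are exact, then all are reversible.*

### 1.2. The veto algorithm

Let $R$ be a linear map of a subspace $E\subset\mathbb R^d$ with $R^2=R-I$, so that $R^3=-I$. Our examples are the rotations by $60^\circ$,

$$R=\tfrac12\big(I+\sqrt3\,J\big),\qquad J^\top=-J,\quad J^2=-I\ \text{ on }E.\tag{1}$$

Let $U$ be a random vector in $E$ such that $RU$ has the same law as $U$. Fix $\theta\in[0,1]$, and let $x$ be the current state.

**Algorithm 1** (*Veto algorithm*)**.**

(a) Draw $U$ and an independent uniform variable $V$ on $(0,1)$. Set $Y^1=x+U$ and $Y^2=x+RU$. Say that $Y^i$ passes if $\pi(Y^i)>V\pi(x)$.

(b) If $Y^1$ passes and $Y^2$ does not, move to $Y^1$.

(c) If both pass, move to $Y^1$ with probability $1-\theta$. In all other cases, stay at $x$.

Both tries are functions of one random vector, as in the MTM-C algorithm of [3]. The choice $\theta=0$ is the Metropolis algorithm.

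### 1.3. The simplex algorithm

The next algorithm acts on a Borel set $A$ of finite volume. For a general target, $A$ will be the slice $\{y:\pi(y)>V\pi(x)\}$.

Fix $k\ge1$, orthonormal vectors $e_0,\dots,e_k$ spanning a subspace $E$, an edge length $a>0$, and shifts $b_1=0,b_2,\dots,b_k\in\mathbb R^d$. Put $\chi_j(y)=\mathbb 1_A(y+b_j)$. Let $H$ be the largest determinant of a 0–1 matrix of order $k+1$.

**Algorithm 2** (*Simplex algorithm*)**.**

(a) Draw a regular simplex $Y^0=x,Y^1,\dots,Y^{k+1}$ of edge $a$ in $x+E$, by applying a Haar orthogonal map of $E$ to a fixed one. Let $\omega$ be the sign of $\det(Y^1-x,\dots,Y^{k+1}-x)$ in the basis $e_0,\dots,e_k$.

(b) Define integers $c_0,\dots,c_{k+1}$ by requiring, for all $t\in\mathbb R^{k+2}$,

$$\sum_{i}c_it_i=\omega\det\big[\,1,\ t_i,\ \chi_1(Y^i),\dots,\chi_k(Y^i)\,\big]_{i=0}^{k+1},\tag{2}$$

where the bracket displays row $i$. Set $\nu_i=c_i\chi_1(Y^i)$.

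(c) Move to $Y^j$ with probability $\nu_0^+\nu_j^-/(H\sum_l\nu_l^+)$, where $0/0=0$. Otherwise stay at $x$.

Here $\nu^\pm$ are the positive and negative parts. Taking $t_i=\chi_1(Y^i)$ in (2) gives $\sum_i\nu_i=0$. Hence the probabilities in (c) add up to $\nu_0^+/H\le1$.

One step evaluates the target at the points $Y^i+b_j$ other than $x$, so it uses $k(k+2)-1$ tries. For $k=1$ it is the veto rule with $\theta=1$. The determinant vanishes whenever some $\chi_j$ is constant on the vertices. The chain therefore moves only near the intersection of the boundaries of the $k$ sets $A-b_j$.

**Theorem 2.** *Algorithm 1 preserves every target $\pi$. Algorithm 2 preserves Lebesgue measure on every Borel set $A$ of finite volume.*

For a measurable weight $0<w\le1$, we may run Algorithm 1 on the density proportional to $w\pi$ with probability $w(x)$, and stay put otherwise. The probability flow between distinct points is then proportional to that of an exact kernel for $w\pi$. Hence this *weighted veto step* also preserves $\pi$.

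## 2. Scaling analysis for small steps

For a matrix field $M$, write $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}$. Consider the generator

$$Gh=\frac1{2\pi}\sum_{l=1}^N\operatorname{div}\big(\pi\,\sigma_l\sigma_l^\top\nabla h\big)+\frac1\pi\operatorname{div}(\pi Q)\cdot\nabla h,\tag{3}$$

under the following assumption.

**(A1)** The density $\pi$ is smooth and positive. The vector fields $\sigma_l$ are smooth with bounded first derivatives. The matrix field $Q$ is smooth and antisymmetric, with $|Q_{ij}|<\kappa$ for a constant $\kappa$. The diffusion $W$ with generator $G$ does not explode.

The diffusion matrix may be degenerate or zero. Let $\varepsilon$ be small enough that each map $\Psi_l(x)=x+\varepsilon\sigma_l(x)$ is a diffeomorphism. For $i<j$, let $J_{ij}$ send the $i$-th coordinate vector to the $j$-th, the $j$-th to minus the $i$-th, and the others to zero. Put $Z=N+8\sqrt3\,\kappa\binom d2$.

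**Algorithm 3** (*Veto algorithm with prescribed coefficients*)**.** Select each index $l$ with probability $1/Z$ and each pair $i<j$ with probability $8\sqrt3\,\kappa/Z$.

(a) If $l$ is selected, let $\Psi$ be $\Psi_l$ or $\Psi_l^{-1}$ with equal probabilities. Move to $\Psi(x)$ with probability $1\wedge\big(\pi(\Psi(x))\,|\det\Psi'(x)|/\pi(x)\big)$.

(b) If $i<j$ is selected, draw a fair sign $\varsigma$. Perform a weighted veto step with $\theta=1$, $J=\varsigma J_{ij}$ and $w=(1+\varsigma Q_{ji}/\kappa)/2$. Take $U$ uniform on the circle of radius $\varepsilon$ in the coordinate plane $(i,j)$.

Step (a) is a Metropolis–Hastings step built on an involution. So Algorithm 3 is exact for every target. It needs at most two new density values per iteration and no derivative of $\pi$.

**Theorem 3.** *Assume* (A1)*, and let $X_\varepsilon$ be the chain of Algorithm 3 started at any $x$. As $\varepsilon\to0$, the process $X_\varepsilon[\lfloor Zs/\varepsilon^2\rfloor]$, $s\ge0$, converges weakly in the Skorokhod topology to $W$ started at $x$.*

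For example, apply the theorem to the joint density of position and momentum. Non-explosive kinetic Langevin and Hamiltonian dynamics are then limits of exact chains which contain no momentum reversal.

**Corollary 4.** *Let $d\ge2$. Let $dW=b(W)\,ds+\sum_l\sigma_l(W)\,dB_l$ be a non-explosive diffusion with smooth coefficients and a smooth positive invariant density $\pi$. From any starting point, $W$ is a weak limit of time-rescaled instances of Algorithm 3, each exact for $\pi$.*

## 3. Scaling analysis in high dimension

We return to the regime of [3,21], with the coordinates grouped in blocks.

**(A2)** The target is $\pi_T(x_{0:T})=\prod_{t=0}^Tf(x_t)$, where $f$ is a positive density on $\mathbb R^m$ and $m$ is even. The function $\ln f$ is $C^3$ with bounded second and third derivatives, and $\mathcal I=\int|\nabla\ln f|^2f<\infty$.

Products of scalar densities are covered by pairing coordinates. Fix $\ell>0$, and take $J$ and $R$ on $\mathbb R^m$ as in (1). We run Algorithm 1 with

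$$Y^1_t=x_t+T^{-1/2}U_t,\qquad Y^2_t=x_t+T^{-1/2}RU_t,$$

where the $U_t$ are independent $\mathcal N(0,\ell^2I_m)$ vectors. Let $W_T[s]$ be block $0$ of the chain after $\lfloor Ts\rfloor$ iterations. With $\phi$ and $\Phi$ the standard normal density and distribution function, set

$$a_2=2\Phi\big(-\ell\sqrt{\mathcal I}/2\big),\qquad a_3=3\int\phi(z)\,\Phi\big(z-\ell\sqrt{\mathcal I/2}\big)^2\,dz .$$

**Theorem 5.** *Assume* (A2) *and start the chain from $\pi_T$. Then $W_T$ converges weakly in the Skorokhod topology to the stationary solution of*

$$dW[s]=\lambda^{1/2}\,dB[s]+\tfrac12(\lambda I+\gamma J)\nabla\ln f(W[s])\,ds,$$

*where*

$$\lambda=\ell^2(a_2-\theta a_3),\qquad\gamma=\theta\ell^2a_3/\sqrt3 .$$

*The mean acceptance rate tends to $a_2-\theta a_3$.*

Both $a_2$ and $a_3$ tend to $1$ as $\ell\to0$. Thus $\gamma/\lambda$ takes every value in $[0,\infty)$ as $\ell$ and $\theta$ vary. In [3, Theorem 7], the drift is deduced from stationarity. That deduction is valid for a scalar limit. For two or more coordinates, stationarity leaves a rotation undetermined, and the orientation of the pool supplies it.

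## 4. Scaling analysis on thin ridges

**(A3)** The set $\Omega\subset\mathbb R^d$ is bounded and open. The map $F$ is smooth near $\overline\Omega$, with values in $\mathbb R^k$, $1\le k<d$. The set $\mathcal M=\{x\in\overline\Omega:F(x)=0\}$ is non-empty, connected and contained in $\Omega$, and $F'$ has rank $k$ on it. The target is

$$\pi_\delta\propto p_\delta\,\mathbb 1_{A_\delta},\qquad A_\delta=\{x\in\Omega:|F(x)|<\delta\},$$

where $p_\delta$ is measurable and $0<p_-\le p_\delta\le p_+$ for constants $p_\pm$.

Such posteriors arise when $k$ functions of $d$ parameters are observed with a small bounded error. Random walk Metropolis on related ridged densities is studied in [4]. One example is $\mathcal M=SO(n)$, with $F(x)=x^\top x-I$ taking values in the symmetric matrices, and $\Omega=\{\det x>0,\ |F(x)|<1/2\}$ in the Frobenius norm.

The following algorithm uses $k$, $\delta\le1/2$ and two constants $\rho,r\in(0,1]$. It has no access to $F$.

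**Algorithm 4** (*Sweep*)**.** Draw $V$ uniformly and set $A=\{y:\pi(y)>V\pi(x)\}$. Then perform (a) or (b) with equal probabilities.

(a) Draw $Y\sim\mathcal N(x,\delta^2I)$ and move to $Y$ if $Y\in A$.

(b) Choose uniformly an ordered list $e_0,\dots,e_k$ of distinct coordinate vectors. Draw $\tau$ with $\mathbb P(\tau=n)=\delta(1-\delta)^n$, $n\ge0$. Run $\tau$ steps of Algorithm 2 with $a=r\delta$ and $b_j=\rho\delta e_j$ for $2\le j\le k$.

By Theorem 2, the kernel $S$ of a sweep is exact for every target. A sweep costs at most $k(k+2)/\delta$ evaluations on average.

We compare it with *random walk $K$-try kernels*. These satisfy $X_1\in\{X_0,X_0+U^1,\dots,X_0+U^K\}$, with $(U^1,\dots,U^K)$ independent of $X_0$. The dependence among the $U^j$ and the selection rule are arbitrary. Both may be chosen with full knowledge of the target. The Gaussian MCTM and hit-and-run algorithms of [3] belong to this class.

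**Theorem 6.** *Assume* (A3)*.*

(i) *If $\rho$ is small enough, and then $r$ is small enough, there are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all centred $h\in L^2(\pi_\delta)$,*

$$\|Sh\|_{L^2(\pi_\delta)}\le(1-c)\,\|h\|_{L^2(\pi_\delta)} .$$

(ii) *Let $P$ be an exact random walk $K$-try kernel, and suppose that one of the following holds:*

- (a) *$k\ge2$, and the law of each $U^j$ is a mixture of uniform laws on centred balls, for instance $\mathcal N(0,\sigma_j^2I)$ with any $\sigma_j$;*
- (b) *the target is the $SO(n)$ example with $n\ge4$, and the laws of the $U^j$ are arbitrary;*
- (c) *$\mathbb E|U^j|^2\le4d\delta^2$ for all $j$, as for the tries of Algorithm 4.*

*Then, for small $\delta$, the stationary chain satisfies $\mathbb E|X_1-X_0|^2\le CK\delta^2$. If $P$ is reversible, its spectral gap is at most $CK\delta^2$. The constant $C$ depends only on $F$, $\Omega$ and $p_\pm$.*

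Counted in evaluations, the relaxation time is thus $O(\delta^{-1})$ for sweeps and at least $C^{-1}\delta^{-2}$ for the reversible kernels in (ii). In codimension two, seven tries suffice.

By the triangle inequality, any kernel in (ii), reversible or not, has $\mathbb E|X_n-X_0|^2\le CKn^2\delta^2$. For bounded $K$, none of them can improve on the order $\delta^{-1}$.

## 5. Discussion

### 5.1. Product targets

Take $f$ standard normal in Theorem 5. A coordinate of the limit has autocorrelation $e^{-\lambda s/2}\cos(\gamma s/2)$, so its asymptotic variance is $4/(\lambda+\gamma^2/\lambda)$. The speed $\lambda$ alone no longer determines efficiency.

As $\ell\to0$, the difference $a_2-a_3$ is of exact order $\ell$. For $\theta=1$, the quantity $\lambda+\gamma^2/\lambda$ is then of order $\ell$, against $\ell^2$ for Metropolis. Rejecting more proposals thus reduces the variance of the limit by an unbounded factor. This comparison is at equal $\ell$. We claim no gain over optimally tuned Metropolis on product targets.

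### 5.2. Ridges

The gain in Theorem 6 does survive optimal tuning. Within the tube, the simplex algorithm creates two currents running in opposite directions. A chain cannot pass from one to the other during a run.

A run keeps its slice and its list of directions fixed, which is a form of memory. That memory would not help a reversible step. Conditionally on the retained variables, a reversible stationary chain has $\mathbb E|X_n-X_0|^2\le n\,\mathbb E|X_1-X_0|^2$.

The theorem concerns fixed dimension and compactly supported ridges. Its constants are not tracked and may be poor when $d$ or $k$ is large. Methods which use $F$ and its derivatives, such as [2], lie outside the class considered here and can be much faster.

## Appendix. Proofs

### A.1. Exactness

**Proof of Proposition 1.** Let $B,C$ be disjoint open sets with $\pi(B\cup C)>0$. The stationary chain for $\pi(\cdot\mid B\cup C)$ stays in $B\cup C$. It therefore goes from $B$ to $C$ and from $C$ to $B$ with the same probability. By the two-point property, the measure $\pi(dx)P_\pi(x,dy)$ gives equal mass to $B\times C$ and $C\times B$. This is also true if $\pi(B\cup C)=0$.

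These rectangles are stable under intersection and form a base of the complement of the diagonal. Hence the measure is symmetric. □

**Proof of Theorem 2.** Let $h$ be bounded. For the kernel $P$ of Algorithm 1,

$$\int(Ph-h)\,d\pi=\int\mathbb E\big[\{h(x+U)-h(x)\}\{m_2(x,U)-\theta m_3(x,U)\}\big]\,dx,$$

where $m_2(x,u)=\pi(x)\wedge\pi(x+u)$ and $m_3(x,u)=m_2(x,u)\wedge\pi(x+Ru)$.

The maps $(x,u)\mapsto(x+u,-u)$ and $(x,u)\mapsto(x+u,R^2u)$ preserve the product of Lebesgue measure and the law of $U$. Both turn $h(x)$ into $h(x+u)$. The first preserves $m_2$. The second sends the triangle $(x,x+u,x+Ru)$ to $(x+u,x+Ru,x)$, so it preserves $m_3$. The integral is therefore zero.

For Algorithm 2, write $Y^i=x+\Theta v_i$. Here $(v_i)$ is the fixed simplex, $v_0=0$, and $\Theta$ is Haar distributed. Let $\Lambda$ be the measure induced on simplices by $dx\,d\Theta$. Every permutation of the $v_i$ is realized by an affine isometry, so $\Lambda$ is invariant under relabelling.

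Relabelling changes $\omega$ and the determinant in (2) by the same sign, so it simply permutes the $\nu_i$. Averaging over labels gives

$$\int_A(Ph-h)\,dx=-\frac1{(k+2)H}\int\sum_i\nu_i\,h(Y^i)\,d\Lambda=-\frac1H\int_Ah(x)\,\mathbb E_x[c_0]\,dx.\tag{A.1}$$

Now $c_0=-\omega\det[1,\chi_1(Y^i),\dots,\chi_k(Y^i)]_{i=1}^{k+1}$. Each term in the expansion of this determinant takes the entry $1$ from some row $l$, and so does not involve $Y^l$. Compose $\Theta$ on the right with the reflection of $E$ that fixes all $v_i$, $i\ne l$. This preserves Haar measure and the term, and it changes the sign of $\omega$. Hence $\mathbb E_x[c_0]=0$. □

### A.2. Small steps

We use the following criterion [23, Lemma 11.2.1 and Theorem 11.2.3]. Let $G$ be a diffusion operator with continuous coefficients and a well-posed martingale problem. Suppose that $t_\varepsilon\to0$ and $(P_\varepsilon h-h)/t_\varepsilon\to Gh$ locally uniformly for every $h\in C_c^\infty$. Then the chains, with time step $t_\varepsilon$, converge weakly to the diffusion.

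**Proof of Theorem 3.** The martingale problem is well posed by (A1). All remainders below are locally uniform in $x$.

*Step (a).* Drop the index $l$ and put $\beta=\operatorname{div}(\pi\sigma)/\pi$. The two proposals are $x+\varepsilon\sigma$ and $x-\varepsilon\sigma+\varepsilon^2(\sigma\cdot\nabla)\sigma+O(\varepsilon^3)$. They are accepted with probabilities $1\wedge(1\pm\varepsilon\beta)+O(\varepsilon^2)$, whose difference is $\varepsilon\beta+O(\varepsilon^2)$. The mean increment of $h$ is therefore

$$\frac{\varepsilon^2}2\big\{\beta\,\sigma\cdot\nabla h+\sigma\cdot\nabla(\sigma\cdot\nabla h)\big\}+O(\varepsilon^3)=\frac{\varepsilon^2}{2\pi}\operatorname{div}(\pi\sigma\sigma^\top\nabla h)+O(\varepsilon^3).$$

*Step (b).* Write $U=\varepsilon u$, and let $g$ be the projection of $\nabla\ln(w\pi)(x)$ on the selected plane. Given $u$, the probability of moving is

$$\varepsilon\,w(x)\big\{\min(0,g\cdot u)-\min(0,g\cdot u,g\cdot Ru)\big\}+O(\varepsilon^2).$$

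By symmetry, $\mathbb E[u\min(0,g\cdot u)]=g/4$. Next write

$$\min(0,g\cdot u,g\cdot Ru)=\mu(u)+\tfrac13\,g\cdot(u+Ru).$$

The function $\mu$ is the minimum of $g\cdot(\text{vertex}-\text{centroid})$ over the triangle, so $\mu(R^2u)=\mu(u)$. Since $I+R^2+R^4=0$, we have $\mathbb E[u\,\mu(u)]=0$. It follows that

$$\mathbb E[u\min(0,g\cdot u,g\cdot Ru)]=\tfrac16(I+R^\top)g=\frac g4-\frac{Jg}{4\sqrt3}.$$

The two terms $g/4$ cancel. Moves have probability $O(\varepsilon)$, so second derivatives of $h$ contribute only $O(\varepsilon^3)$. After averaging over $\varsigma$, the mean increment of $h$ is

$$\frac{\varepsilon^2}{8\sqrt3\,\kappa\,\pi}\,J_{ij}\nabla(\pi Q_{ji})\cdot\nabla h+O(\varepsilon^3).$$

Since $Q=\sum_{i<j}Q_{ji}J_{ij}$, summing over all selections gives $P_\varepsilon h-h=(\varepsilon^2/Z)\,Gh+O(\varepsilon^3)$. The criterion applies. □

**Proof of Corollary 4.** By stationarity, the smooth field $\Upsilon=\pi b-\frac12\operatorname{div}(\pi\sum_l\sigma_l\sigma_l^\top)$ has zero divergence. Define an antisymmetric field $Q$ by

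$$\pi(x)Q_{ij}(x)=\int_0^1t^{d-2}\{\Upsilon_i(tx)x_j-\Upsilon_j(tx)x_i\}\,dt.$$

Then $\operatorname{div}(\pi Q)(x)=\int_0^1\partial_t\{t^{d-1}\Upsilon(tx)\}\,dt=\Upsilon(x)$. So $W$ has the generator (3).

Multiply $Q$ and the $\sigma_l$ by a compactly supported smooth cutoff equal to $1$ on the ball of radius $n$. The resulting diffusion satisfies (A1) and agrees with $W$ until it leaves that ball. As $W$ does not explode, these diffusions converge to $W$. Theorem 3 and a diagonal argument complete the proof. □

### A.3. High dimension

**Proof of Theorem 5.** In terms of the two log-ratios, the acceptance probability is

$$\alpha(l_1,l_2)=1\wedge e^{l_1}-\theta\,(1\wedge e^{l_1}\wedge e^{l_2}).$$

This function is bounded and Lipschitz, and it is $C^1$ outside three lines.

Let $L_T=(L_T^1,L_T^2)$ be the contribution of blocks $1,\dots,T$ to the log-ratios, and expand it by Taylor's formula with $x$ fixed.

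- The linear terms are centred Gaussian, with variance $\ell^2T^{-1}\sum_t|\nabla\ln f(x_t)|^2$. Their correlation is $1/2$, because $g\cdot Rg=|g|^2/2$.
- The quadratic terms have mean $\ell^2(2T)^{-1}\sum_t\Delta\ln f(x_t)$ and variance $O(T^{-1})$.
- The remainders are $O(T^{-1/2})$ in $L^1$.

Integration by parts gives $\int f\Delta\ln f=-\mathcal I$. By the law of large numbers, for almost every sequence $(x_t)$, the vector $L_T$ converges in law to a Gaussian vector $L$. Its means are $-\ell^2\mathcal I/2$, its variances are $\ell^2\mathcal I$, and its correlation is $1/2$.

Under the measure tilted by $e^{L^1}$, the pair $(-L^1,L^2-L^1)$ has the original law of $L$. Hence

$$\mathbb E[e^{L^1};L^1<0]=\mathbb P(L^1>0)=\frac{a_2}2,\qquad\mathbb E[e^{L^1};L^1<0\wedge L^2]=\mathbb P(L^1>0,L^2>0)=\frac{a_3}3.$$

By exchangeability of $L^1$ and $L^2$,

$$\mathbb E\,\alpha(L)=a_2-\theta a_3,\qquad\mathbb E\,\partial_1\alpha(L)=\frac{a_2}2-\frac{\theta a_3}3,\qquad\mathbb E\,\partial_2\alpha(L)=-\frac{\theta a_3}3 .$$

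Let $D_T$ be the contribution of block $0$, and put $g=\nabla\ln f(x_0)$. Then $\sqrt T\,D_T\to(g\cdot U_0,\,g\cdot RU_0)$. Since $U_0$ is centred and independent of $L_T$, the mean increment of block $0$, multiplied by $T$, is

$$b_T(x)=\sqrt T\,\mathbb E\big[U_0\{\alpha(L_T+D_T)-\alpha(L_T)\}\big].$$

The three lines are null for the law of $L$. Skorokhod's representation and dominated convergence give

$$b_T(x)\to\ell^2\{\mathbb E\,\partial_1\alpha(L)\,I+\mathbb E\,\partial_2\alpha(L)\,R^\top\}g=\tfrac12(\lambda I+\gamma J)g=:b(x_0).$$

As $|b_T|\le C(1+|g|)$, this convergence also holds in $L^1$. Similarly, $T$ times the conditional covariance of the increment tends to $\lambda I$ in $L^1$, and the acceptance rate tends to $\mathbb E\,\alpha(L)$.

By stationarity,

$$W_T[s]=W_T[0]+\int_0^sb(W_T[t])\,dt+M_T[s]+o_{\mathbb P}(1)$$

uniformly on compact time intervals. Here $M_T$ is a martingale whose predictable bracket tends to $\lambda sI$, and the fourth moments of its jumps add up to $O(T^{-1})$. By the martingale central limit theorem [14, Theorem 7.1.4], $M_T$ converges to $\lambda^{1/2}B$, with $B$ independent of the initial value.

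Since $b$ is Lipschitz, the solution of this integral equation depends continuously on its input in the locally uniform norm. The result follows. □

### A.4. Thin ridges

We first take $p_\delta\equiv1$, so that the slice is always $A=A_\delta$. Put $m=d-k$, and let $\mu$ be $\delta^{-k}$ times Lebesgue measure on $A$. Constants $c,C$ do not depend on $\delta$.

*Charts.* Near each point of $\mathcal M$ we can permute the coordinates and write $x=(s,z)\in\mathbb R^m\times\mathbb R^k$ so that $\mathcal M$ is a graph $z=\Gamma(s)$. After translating $s$, let $O_i=(-i\varrho,i\varrho)^m$. By the implicit function theorem, we can choose $\varrho>0$ and an open ball $\mathcal Z\subset\mathbb R^k$ such that, for $s\in\overline{O_4}$:

- $\Gamma(s)\in\mathcal Z$;
- $D(s)=\partial_zF(s,\Gamma(s))$ is invertible;
- $|F(s,z)|\ge c|z-\Gamma(s)|$ for $z\in\mathcal Z$.

Finitely many boxes $O_1\times\mathcal Z$ cover $\mathcal M$, and they cover $A$ when $\delta$ is small.

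In a chart, set $\zeta=(z-\Gamma(s))/\delta$. Then $d\mu=ds\,d\zeta$. In the variable $\zeta$, each fibre of $A$ above $s$ contains a fixed ball and is contained in another.

Fix a chart and one of the coordinates of $s$, say $s_1$. Let $P$ be the simplex kernel of Algorithm 4(b) in which $e_0$ is the direction of $s_1$ and $e_1,\dots,e_k$ are the directions of $z$. Let $\Delta$ be the increment of $s_1$ under $P$. Define the flux through half of the fibre above $s$ by

$$v_\delta(s)=\delta^{-1}\int_{\{\zeta_1>0,\ x\in A\}}\mathbb E_x[\Delta]\,d\zeta .$$

**Lemma 7.** *Choose $\rho$, then $r$, small enough. For all small $\delta$:*

(i) *no move of $P$ starting above $O_3$ changes the sign of $\zeta_1$;*

(ii) *either $v_\delta\ge c$ throughout $O_3$, or $v_\delta\le-c$ throughout $O_3$.*

**Proof.** All estimates are uniform in $s\in\overline{O_3}$. Until the last line, the constants do not depend on $r$.

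Write $Y^i=x+r\delta w_i$, where $w_i=(t_i,z_i)\in\mathbb R\times\mathbb R^k$ and $w_0=0$. Put $\Pi(t,z)=z-t\,\partial_1\Gamma(s)$ and

$$q_1(\zeta)=|D\zeta|^2-1,\qquad q_j(\zeta)=|D(\zeta+\rho e_j)|^2-1\quad(2\le j\le k).$$

Taylor's formula gives

$$\delta^{-2}|F(Y^i+b_j)|^2-1=q_j(\zeta+r\Pi w_i)+O(\delta).\tag{A.2}$$

*Common zeros of the $q_j$.* The equations $q_j=q_1$, $j\ge2$, read $D\zeta\cdot De_j=-\rho|De_j|^2/2$. They define a line $\rho\zeta^\circ+\mathbb R\xi$. Here $\zeta^\circ\in\operatorname{span}(e_2,\dots,e_k)$, and $D\xi$ is a unit vector orthogonal to $De_2,\dots,De_k$. Necessarily $\xi_1\ne0$, and we take $\xi_1>0$. For small $\rho$, the common zeros are

$$\zeta^\pm=\rho\zeta^\circ\pm\big(1-\rho^2|D\zeta^\circ|^2\big)^{1/2}\xi .$$

Their first coordinates have opposite signs and are bounded away from zero. The gradients $\nabla q_j(\zeta^\pm)$ span the image under $D^\top D$ of $\operatorname{span}(\zeta^\pm,e_2,\dots,e_k)=\mathbb R^k$. By the inverse function theorem and compactness,

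$$\min_\pm|\zeta-\zeta^\pm|\le C\max_j|q_j(\zeta)|\quad\text{for bounded }\zeta .$$

Take $\delta\le r^2$. A move requires every $\chi_j$ to be non-constant on the simplex. By (A.2), this forces $\max_j|q_j(\zeta)|\le Cr$. All vertices then lie within $Cr$ of the same point $\zeta^\pm$. This proves (i) for small $r$.

*Linearization.* Write $\zeta=\zeta^++ry$. Let $\mathsf L$ be the invertible matrix with rows $\mathsf L_j=\nabla q_j(\zeta^+)^\top$. By (A.2), $\chi_j(Y^i)$ equals

$$\chi_{ij}=\mathbb 1\{\mathsf L_j(y+\Pi w_i)<0\}$$

unless $|\mathsf L_j(y+\Pi w_i)|\le Cr$. With either set of indicators, moves require $|y|\le C$. The exceptional $y$ in that ball have volume $O(r)$. Hence

$$v_\delta=r^{k+1}\{v_*+O(r)\},$$

where $v_*$ is the integral over $y\in\mathbb R^k$ of the mean increment of $t$, computed with the indicators $\chi_{ij}$. Relabelling the vertices as in (A.1) gives

$$v_*=-\frac{\Xi}{(k+2)H},\qquad\Xi=\int\mathbb E\big(\omega\det[1,\ t_i\chi_{i1},\ \chi_{i1},\dots,\chi_{ik}]\big)\,dy .$$

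*Computation of $\Xi$.* The map $(y,w)\mapsto(-y,-w)$ preserves the measure. It multiplies $\omega$ by $(-1)^{k+1}$, changes $t_i$ to $-t_i$, and changes $\chi_{ij}$ to $1-\chi_{ij}$ almost everywhere. After column operations the signs cancel. So $\Xi$ is unchanged when $t_i\chi_{i1}$ is replaced by $t_i(1-\chi_{i1})$. Adding the two expressions gives

$$2\,\Xi=\int\mathbb E\big(\omega\det[1,\ t_i,\ \chi_{i1}-\chi_{01},\dots,\chi_{ik}-\chi_{0k}]\big)\,dy .$$

Use the $\mathsf L_jy$ as variables of integration. Each appears in one column only, and the integral of $\chi_{ij}-\chi_{0j}$ with respect to $\mathsf L_jy$ is $-\mathsf L_j\Pi w_i$. The map $w\mapsto(t,\Pi w)$ has determinant one. By multilinearity,

$$2\,\Xi=(-1)^k\operatorname{sign}(\det\mathsf L)\,|\det(w_1,\dots,w_{k+1})| .$$

The last factor is a positive constant depending only on $k$. The sign of $\det\mathsf L$ is constant on $O_3$ by continuity. Fixing $r$ small proves (ii). □

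**Proof of Theorem 6(i).** Choose $\rho$ and $r$ so that Lemma 7 holds for all charts and all coordinates of $s$. Norms and adjoints are taken in $L^2(\mu)$. Let $h$ be centred with $\|h\|=1$, and put

$$\eta^2=1-\|S^*h\|^2 .$$

We show that $\eta\ge c$. This suffices for the uniform target, since $S$ and $S^*$ have the same norm on centred functions.

*Step 1: consequences of a small $\eta$.* Let $M$ be the kernel of Algorithm 4(a), and let $\mathcal E=\langle h,(I-M)h\rangle$. The Gaussian kernel is positive definite, so $0\le M\le I$ and $1-\|Mh\|^2\ge\mathcal E$.

For each list of directions, with simplex kernel $P$, put $g=\delta\sum_{n\ge0}(1-\delta)^nP^{*n}h$. Then

$$(I-P^*)g=\frac\delta{1-\delta}\,(h-g).\tag{A.3}$$

Thus $\langle h-g,g\rangle\ge0$, which gives $1-\|g\|^2\ge\|h-g\|^2$. Now $S^*h$ is a convex combination of $Mh$ and the functions $g$, with fixed positive weights. By convexity of the squared norm,

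$$\mathcal E\le C\eta^2,\qquad\|h-g\|\le C\eta\quad\text{for every list}.\tag{A.4}$$

*Step 2: averaging over fibres.* In a chart, two points of $A$ with $|s-s'|\le2\delta$ are within $C\delta$ of each other. A lower bound on the Gaussian density gives

$$\delta^{-m}\iint_{|s-s'|\le2\delta}\{h(x)-h(x')\}^2\,\mu(dx)\,\mu(dx')\le C\eta^2 .$$

Let $\bar h(s)$ be the mean of $h$ over the fibre above $s$. By Jensen's inequality, the same bound holds with $\bar h(s)$ in place of $h(x)$.

Compare each of $h(x)$, $\bar h(s)$ and $\bar h(s+te_0)$ with $h(x')$. Then average over the points $x'$ with $|s'-s|\le\delta$, a set of measure at least $c\delta^m$. For $|t|\le\delta$, with norms restricted to the part of the chart above $O_3$, this gives

$$\|h-\bar h\|+\|\bar h(\cdot+te_0)-\bar h\|\le C\eta .\tag{A.5}$$

*Step 3: a test function on one current.* Fix a smooth function $\beta(s_1)\in[0,1]$ that equals $1$ on $[-\varrho,\varrho]$ and is supported in $(-2\varrho,2\varrho)$. Restrict $(s_2,\dots,s_m)$ to $(-\varrho,\varrho)^{m-1}$. These coordinates are not changed by $P$.

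Let $\hat h(s_2,\dots,s_m)$ be the $\beta$-weighted mean of $\bar h$ over $s_1$. Define

$$u=\bar h-\hat h,\qquad\varphi(s)=\int_{-2\varrho}^{s_1}(\beta u)(t,s_2,\dots,s_m)\,dt,\qquad\psi(x)=\varphi(s)\,\mathbb 1\{\zeta_1>0\}.$$

The function $\varphi$ vanishes for $|s_1|\ge2\varrho$. Extend $\psi$ by zero to the rest of $A$. The norms of $u$ and $\psi$ are at most $C$.

Moves have length at most $\delta$. So every move that starts or ends in the support of $\psi$ stays in the chart, above $O_3$. By Lemma 7(i),

$$(P-I)\psi(x)=\mathbb 1\{\zeta_1>0\}\,\mathbb E_x\int_0^\Delta(\beta u)(s+te_0)\,dt=\mathbb 1\{\zeta_1>0\}\,\mathbb E_x[\Delta]\,(\beta u)(s)+\mathcal R(x),$$

where

$$|\mathcal R(x)|\le\int_{-\delta}^{\delta}|(\beta u)(s+te_0)-(\beta u)(s)|\,dt .$$

By (A.5) and the smoothness of $\beta$, we have $\|\mathcal R\|\le C\delta(\eta+\delta)$. In particular $\|(P-I)\psi\|\le C\delta$, and

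$$\langle(P-I)\psi,u\rangle=\delta\int v_\delta\,\beta u^2\,ds+O\big(\delta(\eta+\delta)\big).\tag{A.6}$$

On the other hand, $\hat h$ is conserved by $P$. Exactness gives $\langle(P-I)\psi,\hat h\rangle=\int(P-I)(\psi\hat h)\,d\mu=0$. Therefore

$$\langle(P-I)\psi,u\rangle=\langle(P-I)\psi,\bar h-h\rangle+\langle(P-I)\psi,h-g\rangle+\langle\psi,(P^*-I)g\rangle .$$

By (A.3)–(A.5), each of the three terms is $O(\delta\eta)$. Comparing with (A.6) and using Lemma 7(ii), we obtain

$$\int_{O_1}(\bar h-\hat h)^2\,ds\le C(\eta+\delta).\tag{A.7}$$

*Step 4: patching.* The bound (A.7) holds for each of the $m$ coordinates of $s$. Under a product measure, the variance is at most the sum of the expected conditional variances in the separate coordinates. Combining this with (A.5), $h$ is within $C(\eta+\delta)^{1/2}$ of a constant in $L^2(\mu)$ on each box $O_1\times\mathcal Z$.

If two boxes meet at a point of $\mathcal M$, their intersection has $\mu$-measure at least $c$. Their constants then differ by at most $C(\eta+\delta)^{1/2}$. Since $\mathcal M$ is connected and the boxes cover $A$, the function $h$ is within $C(\eta+\delta)^{1/2}$ of a single constant on $A$.

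As $h$ is centred with norm one, $1\le C(\eta+\delta)$. Hence $\eta\ge c$ for small $\delta$.

*Step 5: general $p_\delta$.* Let $p=p_\delta\mathbb 1_{A_\delta}$, and let $S_t$ be the sweep on the slice $\{p>t\}$. Then $Sh(x)=p(x)^{-1}\int_0^{p(x)}S_th(x)\,dt$. Each $S_t$ is a contraction, and the slice equals $A_\delta$ when $t<p_-$. Jensen's inequality and the uniform case give

$$\int p\,\{h^2-(Sh)^2\}\ \ge\int_0^\infty\!\!\int_{\{p>t\}}\{h^2-(S_th)^2\}\,dx\,dt\ \ge\ c\,p_-\min_{y\in\mathbb R}\int_{A_\delta}(h-y)^2\ \ge\ c\,\frac{p_-}{p_+}\min_{y\in\mathbb R}\int p\,(h-y)^2 .$$

This proves (i). □

**Proof of Theorem 6(ii).** In stationarity, $X_1\in A_\delta$ almost surely. Hence

$$\mathbb E|X_1-X_0|^2\le\sum_{j=1}^K\mathbb E\big[|U^j|^2\,\mathbb 1_{A_\delta}(X_0+U^j)\big].$$

We bound each term by $C\delta^2$. In case (c) this is immediate.

*Case (a).* The charts show that the intersection of $A_\delta$ with any ball of radius $t$ has volume at most $C\delta^kt^{d-k}$. If $U^j$ is uniform on the centred ball of radius $t$, the term is at most $t^2\min\{1,C(\delta/t)^k\}$. This is at most $C\delta^2$ because $k\ge2$. The bound passes to mixtures.

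*Case (b).* Up to a factor $p_+/p_-$, we may take $X_0$ uniform on $A_\delta$. Its polar factor $\Theta$ is then Haar distributed on $SO(n)$, and $|X_0-\Theta|\le C\delta$.

Fix a matrix $u\ne0$. Choose unit vectors $v,w$ with $uv=tw$, where $t\ge|u|/\sqrt n$ is the largest singular value of $u$. If $X_0+u\in A_\delta$, then $|u|\le C$ and

$$|\Theta^\top u+u^\top\Theta+u^\top u|\le C\delta .$$

Applying this matrix to $v$ shows that $\Theta^\top w$ lies within $C\delta/t$ of a point determined by $u$ and $\Theta v$.

Given $\Theta v$, the vector $\Theta^\top w$ is uniform on a sphere of dimension $n-2\ge2$ and radius $(1-y^2)^{1/2}$, where $y=w\cdot\Theta v$. The conditional probability of this event is thus at most $C\delta^2/\{t^2(1-y^2)\}$. The density of $y$ is proportional to $(1-y^2)^{(n-3)/2}$, so $\mathbb E(1-y^2)^{-1}<\infty$ for $n\ge4$. Hence

$$|u|^2\,\mathbb P(X_0+u\in A_\delta)\le C\delta^2\quad\text{for every }u,$$

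and we integrate this over the law of $U^j$.

Finally, $\mathcal M$ has positive dimension, so the trace of the covariance matrix of $\pi_\delta$ is bounded below. For reversible $P$, testing the Dirichlet form on the coordinate functions gives

$$\operatorname{Gap}(P)\le\frac{\mathbb E|X_1-X_0|^2}{2\operatorname{tr}\operatorname{Cov}(\pi_\delta)}\le CK\delta^2 .\qquad\square$$
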